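# Optimal sequential rerandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A balance criterion with acceptance probability $1/S_0$ costs $S_0$ draws on average when all units are rerandomized together. Zhou et al. (2018) found that rerandomizing in groups saves a constant factor for the Mahalanobis criterion. We determine the largest possible saving, for general criteria. In their normal model, a sequential design can produce exactly the same distribution of covariate imbalance with $\{4.939\ldots+o(1)\}\log S_0$ draws, and no sequential design can even satisfy the criterion with fewer. The result, Theorem 1, is nonasymptotic, with an error that depends only logarithmically on the dimension and on the fineness of the acceptance region. It also gives the trade-off between the number of groups and the number of draws. The optimal acceptance probability for a group is 27%. For the Mahalanobis distance we obtain the optimum without a normality assumption, together with explicit group sizes that attain it, when the number of covariates diverges at any rate slower than the sample size.

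## 1. Introduction

Rerandomization discards treatment assignments until one meets a prespecified balance criterion (Morgan & Rubin, 2012). Its effect on the difference-in-means estimator is well understood (Li et al., 2018), and its main drawback is cost. With $p$ covariates, reducing the expected Mahalanobis distance by a fixed percentage takes a number of draws exponential in $p$. Wang & Li (2022) study the resulting limits on precision.

Zhou et al. (2018) considered units that are enrolled in groups, each group being rerandomized before the next arrives. For fixed $p$, fixed group sizes and a diverging budget of draws, they showed that this multiplies the expected Mahalanobis distance by the proportion of units in the last group. This is equivalent to a constant-factor saving in draws. They closed by asking for an optimal procedure, naming imbalance, group size, randomness and computation as the competing factors.

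Later work on cost has mostly replaced redrawing by other algorithms. Pair switching (Zhu & Liu, 2023) and neighbourhood search (Lu et al., 2023) are fast in experiments and have sequential versions, but they need not preserve the distribution on which the theory of rerandomization rests. The Markov chain method of Lu et al. (2026) recovers that distribution at stationarity, but needs all units at once. Pairwise sequential randomization (Qin et al., 2016) and the Gram–Schmidt walk (Harshaw et al., 2024) are different designs with their own distributions. Li & Zhao (2026) develop inference for sequential rerandomization. We know of no earlier result that identifies its optimal cost.

This paper shows that the optimal cost is logarithmic in that of complete rerandomization, finds the constant, and shows that the distribution of the final imbalance need not change at all.

Several ingredients are borrowed.

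- Reaching a rare event through a chain of likely ones is the idea of splitting (Kahn & Harris, 1951).
- Our design follows the drift of Föllmer (1985), whose use for sampling is studied by Tzen & Raginsky (2019). A recent preprint (arXiv:2612.35381) also divides a Brownian path into steps to sample a tilted normal law exactly, with cost measured in oracle queries.
- The scalar maximization behind our constant is that of the 27% rule of Kelley (1939). It also gives the optimal success rate of an evolution strategy on a high-dimensional sphere (Rechenberg, 1973; Beyer, 2001).
- The lower bound uses the transportation inequality of Talagrand (1996).

Section 2 defines the designs and Section 3 develops the tools. Section 4 contains the main result. Section 5 removes the normality assumption for the Mahalanobis distance and discusses what remains open. Proofs are in Appendix A.

## 2. Sequential rerandomization designs

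There are $2N$ units, each with $p$ covariates whose covariance matrix is $\Sigma$. Group $k$ has $2n_k$ units, and a *draw* assigns a uniformly random half of them to treatment. Write $\delta_k=n_k/N$ and $t_k=\delta_1+\cdots+\delta_k$. The standardized difference in covariate means of a draw is
$$\xi_k^*=(n_k/2)^{1/2}\,\Sigma^{-1/2}(\bar X^*_{T,k}-\bar X^*_{C,k}),$$
and $\xi_k$ is its value for the accepted draw. The cumulative imbalance and the Mahalanobis distance after $k$ groups are
$$Z_k=\sum_{j\le k}\delta_j^{1/2}\xi_j,\qquad M_k=|Z_k|^2/t_k .$$
Enrollment ends with the group $K$ for which $t_K=1$, and we write $Z=Z_K$.

Until Section 5 we use the *normal model* of Zhou et al. (2018, Lemma 1), in which draws are independent with law $\gamma=\mathcal N(0,I_p)$. We allow the $\delta_k$ to be any positive numbers with sum one.

A *design* chooses $\delta_k$ and a function $\varphi_k:\mathbb R^p\to[0,1]$ from the history $\mathcal F_{k-1}$, which may include external random numbers. It then draws until acceptance, accepting each draw with probability $\varphi_k(\xi_k^*)$. An accepted draw is never revised. The conditional expected number of draws for group $k$, and the cost of the design, are
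$$s_k=\Big(\int\varphi_k\,d\gamma\Big)^{-1},\qquad S=E\sum_{k\le K}s_k .$$
We consider only designs with $S<\infty$.

Given $\mathcal F_{k-1}$, the density of $\xi_k$ relative to $\gamma$ is at most $s_k$. Conversely, any law with density at most $s$ can be obtained with $s$ expected draws. Rules that store several draws and keep one are therefore covered, since by Wald's identity their density is at most their expected number of draws.

A balance criterion is a Borel set $A\subset\mathbb R^p$ with $0<\gamma(A)<1$. Complete rerandomization takes $K=1$ and $\varphi_1=1_A$. It gives $Z$ the law $\gamma(\cdot\mid A)$ at cost $S_0=1/\gamma(A)$. We write $D=\log S_0$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

## 3. Properties of sequential designs

### 3.1. Estimation of the treatment effect

Suppose that the treatment effect is additive and that the regression of outcome on covariates is the same in all groups, with squared multiple correlation $R^2$. In the normal model, the standardized error of the difference in means is
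$$R\,\theta^\top Z+(1-R^2)^{1/2}\sum_{k\le K}\delta_k^{1/2}\epsilon_k .\tag{1}$$
Here $\theta$ is a fixed unit vector, and the residual imbalances $\epsilon_k$ are independent standard normal variables, independent of everything the design uses. Since $\sum\delta_k=1$, the last sum is standard normal and independent of $Z$. Two designs with the same law of $Z$ therefore give the estimator the same law.

### 3.2. What one group can do

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $s>1$ put $z_s=\Phi^{-1}(1-1/s)$ and
$$m(s)=s\,\phi(z_s),\qquad m(1)=0 .$$
Thus $m(s)$ is the mean of a standard normal variable conditioned to exceed $z_s$.

**Lemma 1.** (i) *If $\xi$ has density at most $s$ relative to $\gamma$, then $|E\xi|\le m(s)\le(2\log s)^{1/2}$.*

(ii) *The ratio $m(s)^2/s$ has a unique maximum $\kappa\approx0.4049$, attained at $s_*\approx3.70$, where $m(s_*)=2z_{s_*}\approx1.224$.*

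(iii) *For $s\ge s_*$, let $L_s$ be the tangent line to $x\mapsto m(x)^2$ at $s$. Then $L_s$ is increasing, $L_s(0)\ge0$, $L_{s_*}(x)=\kappa x$, and $L_s(x)\ge m(x)^2$ for all $x\ge1$. There is an absolute constant $C_0$ such that $L_s(x)\ge2\log x$ whenever $\log x\ge C_0m(s)^2$.*

*Proof.* See Appendix A·1.

### 3.3. Moving the imbalance

The next lemma shifts the imbalance by a chosen vector. Its error depends on neither the length of the vector nor $p$.

**Lemma 2.** *Let $v\in\mathbb R^p$ and $s\ge s_*$. A fraction $\Delta$ of the units can be divided into at most $2+|v|^2/\{\Delta m(s)^2\}$ groups, each with $s_k\le s$, whose total contribution to $Z$ can be represented as*
$$B_\Delta+v+e,\qquad E(e)=0,\qquad E|e|^2\le4\Delta .$$
*Here $B$ is a standard Brownian motion in $\mathbb R^p$, and each accepted draw is a function of the increment of $B$ over the time interval of its group.*

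*Proof.* See Appendix A·2.

No single group can produce a shifted normal law exactly, because its density relative to $\gamma$ is unbounded. Two groups can.

**Lemma 3.** *Let $b\in\mathbb R^p$, and let $A'$ have probability at least $1/2$ under $\mathcal N(b,I_p)$. There is a design with two equal groups and $S\le C\exp(|b|^2)$ for which $Z$ has the law $\mathcal N(b,I_p)$ conditioned on $A'$.*

*Proof.* See Appendix A·3.

### 3.4. A bound for all designs

Let $H(\xi)$ be the Kullback–Leibler divergence of the law of $\xi$ from $\gamma$. The first part of the next result shows that a draw buys at most $1/\mathrm e$ units of divergence. The second shows that, after a small perturbation of $Z$, it buys only about $\kappa/2$.

**Proposition 1.** *Every design satisfies $H(Z)\le S/\mathrm e$. Moreover, for every $s\ge s_*$ and $\varepsilon\in(0,1]$, there is a random vector $Z'$ such that $E|Z-Z'|^2\le Cm(s)^2\varepsilon$ and*
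$$\{2H(Z')\}^{1/2}\le\Big\{E\sum_{k\le K}L_s(s_k)\Big\}^{1/2}+Cm(s)\{\log(2/\varepsilon)\}^{1/2}.$$

*Proof.* See Appendix A·4.

## 4. Comparing optimal sequential rerandomization with complete rerandomization

Say that $A$ has *resolution* $r\in(0,1]$ if
$$\gamma\{z:\operatorname{dist}(z,\partial A)\le xr\}\le x\,\gamma(A)\qquad(0<x\le1),\tag{2}$$
and put
$$\ell=1+\log\{p(1+D)/r\}.$$

A convex set containing the ball of radius $\rho$ about the origin has resolution $\min\{1,\rho/(3p)\}$; see Appendix A·6. This covers Mahalanobis and weighted quadratic criteria, tiers of covariates (Morgan & Rubin, 2015), and separate tests of each covariate. The theorem itself needs neither convexity nor symmetry.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $p$, every criterion $A$ with resolution $r$, and every $s\ge s_*$.*

(i) *There is a design for which $Z$ has exactly the law $\gamma(\cdot\mid A)$, with $E(K)\le K_+$ and $S\le sK_+$, where*
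$$K_+^{1/2}=\frac{(2\log S_0)^{1/2}}{m(s)}+C\ell^{1/2}.$$

(ii) *If a design has $\operatorname{pr}(Z\in A)=1$, $E(K)\le K_0$ and $S\le sK_0$, then*
$$K_0^{1/2}\ge\frac{(2\log S_0)^{1/2}}{m(s)}-C\ell^{1/2}.$$
*When $s=s_*$, the condition on $E(K)$ can be omitted.*

*In particular, let $S(A)$ be the infimum of $S$, either over designs with $Z\sim\gamma(\cdot\mid A)$ or over designs with $\operatorname{pr}(Z\in A)=1$. In both cases*
$$\Big|S(A)-\frac2\kappa\log S_0\Big|\le C\{(\ell\log S_0)^{1/2}+\ell\},\qquad \frac2\kappa=4.939\ldots\tag{3}$$

*Proof.* See Appendix A·5.

Whenever $\ell=o(\log S_0)$, the optimal cost is asymptotic to $(2/\kappa)\log S_0$. Requiring the exact distribution of complete rerandomization then costs nothing to first order. By (1), the estimator has the law derived by Li et al. (2018) for complete rerandomization. Larger fixed values of $s$ describe trials that need fewer groups: with $s$ draws per group, about $2\log S_0/m(s)^2$ groups are necessary and sufficient.

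**Corollary 1.** (i) *Let $A=\{z:|z|^2\le a\}$. For every $p$ and $a$,*
$$\mathrm e\log S_0\le S(A)\le C\log(2pS_0).$$
*If $p\to\infty$ and $\log S_0/\log p\to\infty$, then $S(A)\sim(2/\kappa)\log S_0$. In particular, for $a=\nu p$ with $\nu\in(0,1)$ fixed,*
$$S(A)\sim p(\nu-1-\log\nu)/\kappa .$$

(ii) *Let $A$ require the two-sided tests of all $p$ standardized covariates to be nonsignificant at a fixed level $\alpha$. Then $S_0=(1-\alpha)^{-p}$, whereas $S(A)\sim(2p/\kappa)\log\{1/(1-\alpha)\}$ as $p\to\infty$.*

*Proof.* See Appendix A·6.

**Remark 1.** The constant has a simple explanation. A Brownian motion conditioned to end in $A$ has a drift $u$ with $E\int_0^1|u|^2dt=2\log S_0$. A group of size $\delta$ with acceptance probability $1/s$ can supply a displacement of length $m(s)\delta^{1/2}$. Equating this to $\delta|u|$ shows that the group supplies $m(s)^2$ units of the integral, at a price of $s$ draws. The best rate is $\kappa$ units per draw, at acceptance probability $1/s_*\approx0.27$. Truncation also distorts the draw, but in only one direction, and later groups can repair this cheaply.

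## 5. Discussion

### 5.1. Non-normal covariates and prespecified groups

When $p$ is large, a group may have fewer units than covariates, and the normal model is then not a literal description. We show that the optimum for the Mahalanobis distance is unchanged. It is attained by the threshold rule of Zhou et al. (2018), with suitable group sizes fixed in advance.

Let the covariate vectors be independent and identically distributed, with known $\Sigma$. Assume that a centred and standardized covariate vector $x$ satisfies
$$\sup_{|\theta|=1}E(\theta^\top x)^4\le B_0\tag{4}$$
for a constant $B_0$. Group sizes are now nonrandom, and draws are actual assignments. The probability of accepting a draw may be any function of that draw, the history, and the covariates of the current group. Expectations include the covariates.

**Theorem 2.** *Suppose that (4) holds, $p\to\infty$ and $p/N\to0$. Fix $\nu\in(0,1)$ and $s\ge s_*$, and let*
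$$I(t)=-\log\{1-(1-\nu)t\}-(1-\nu)t,$$
*so that $I(1)=\nu-1-\log\nu$.*

(i) *Take $K=\lceil pI(1)/m(s)^2\rceil$. Define $t_k$ by $I(t_k)=kI(1)/K$, and round each $Nt_k$ to the nearest integer. Accept a draw for group $k$ if its value of $M_k$ lies in the lowest fraction $1/s$ of the randomization distribution, randomizing at the boundary. Then $S=sK$ and $E(M_K)/p\to\nu$.*

(ii) *Every sequence of designs with $\limsup E(M_K)/p\le\nu$ has $S\ge\{1-o(1)\}pI(1)/\kappa$. If also $S\le sK$, then $K\ge\{1-o(1)\}pI(1)/m(s)^2$.*

*Proof.* See Appendix A·7.

With $s=s_*$, the design in (i) attains the bound in (ii). It spends the same number of draws on every group. For fixed group sizes and a diverging budget, by contrast, Zhou et al. (2018) found that nearly all draws should go to the last group.

### 5.2. Scope and open questions

Like Zhou et al. (2018), we count draws and not arithmetic. The design in Theorem 1 needs normal probabilities of translates of $A$, which may be hard to evaluate, and its group sizes are adaptive. We have not optimized $C$. The lower bounds allow unlimited side computation, but do not apply to algorithms that construct assignments by other means, such as swapping units.

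Theorem 1 reproduces the law of the final imbalance, and not that of the whole assignment vector. Its consequence for estimation relies on the common regression in (1), and a randomization test should use the design that was actually run.

Three questions remain open. For the Mahalanobis criterion with fixed $p$, Corollary 1 gives the order of the cost but not the constant. Outside the normal model we have treated only the expected Mahalanobis distance. Finally, when $p$ is proportional to $N$ the groups in Theorem 2 typically have bounded size, and we expect the optimum to change.

## References

Beyer, H.-G. (2001). *The Theory of Evolution Strategies*. Springer.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Information Sciences* **69**, 156–63.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hung. Acad. Sci.* **5**, 361–74.

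Harshaw, C., Sävje, F., Spielman, D. A. & Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Am. Statist. Assoc.* **119**, 2934–46.

Kahn, H. & Harris, T. E. (1951). Estimation of particle transmission by random sampling. *Nat. Bur. Stand. Appl. Math. Ser.* **12**, 27–30.

Kelley, T. L. (1939). The selection of upper and lower groups for the validation of test items. *J. Educ. Psychol.* **30**, 17–24.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 885–99.

Li, X., Ding, P. & Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment–control experiments. *Proc. Nat. Acad. Sci.* **115**, 9157–62.

Li, X. & Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Lu, J., Liu, D., Lin, Z. & Wang, X. (2023). Fast rerandomization via the BRAIN. arXiv:2312.17230.

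Lu, J., Zhang, T. & Zhu, K. (2026). Fast rerandomization for balancing covariates in randomized experiments: a Metropolis–Hastings framework. arXiv:2602.07613.

Morgan, K. L. & Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* **40**, 1263–82.

Morgan, K. L. & Rubin, D. B. (2015). Rerandomization to balance tiers of covariates. *J. Am. Statist. Assoc.* **110**, 1412–21.

Qin, Y., Li, Y., Ma, W. & Hu, F. (2016). Pairwise sequential randomization and its properties. arXiv:1611.02802.

Rechenberg, I. (1973). *Evolutionsstrategie*. Frommann-Holzboog.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

*The dimension-free query complexity of exact Gaussian tilting* (2026). Preprint, arXiv:2612.35381.

Tzen, B. & Raginsky, M. (2019). Theoretical guarantees for sampling and inference in generative models with latent diffusions. arXiv:1903.01608.

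Wang, Y. & Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* **50**, 3439–65.

Zhou, Q., Ernst, P. A., Morgan, K. L., Rubin, D. B. & Zhang, A. (2018). Sequential rerandomization. *Biometrika* **105**, 745–52.

Zhu, K. & Liu, H. (2023). Pair-switching rerandomization. *Biometrics* **79**, 2127–42.

## Appendix A: Proofs

Throughout, $G\sim\gamma$. We use three standard results.

**(F1)** The Donsker–Varadhan formula: $H(\xi)=\sup_F\{EF(\xi)-\log E\exp F(G)\}$, where $F$ ranges over bounded measurable functions.

**(F2)** Talagrand (1996): $\xi$ can be coupled with $G$ so that $E|\xi-G|^2\le2H(\xi)$.

**(F3)** Föllmer (1985) and Lehec (2013): let $Y$ be a standard Brownian motion on $[0,1]$ conditioned on $Y_1\in A$. Put
$$h(t,y)=\operatorname{pr}\{y+(1-t)^{1/2}G\in A\},\qquad u(t)=\nabla_y\log h(t,Y_t).$$
In the filtration of $Y$, the process $B_t=Y_t-\int_0^tu$ is a Brownian motion, $u$ is a martingale on $[0,1)$, and $E\int_0^1|u|^2dt=2D$.

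We also need the effect of a shift. If $H(\xi)<\infty$ and $c\in\mathbb R^p$, direct calculation gives $H(\xi+c)=H(\xi)+c^\top E\xi+|c|^2/2$. Taking $c=-E\xi$ gives the first of the following inequalities, which implies the second:
$$|E\xi|^2\le2H(\xi),\qquad\{2H(\xi+c)\}^{1/2}\le\{2H(\xi)\}^{1/2}+|c| .\tag{A1}$$

### A·1. Proof for Lemma 1

(i) Let $\theta$ be a unit vector. By the Neyman–Pearson lemma, $E(\theta^\top\xi)$ is largest for the density $s1(\theta^\top\xi>z_s)$, and then equals $m(s)$. That law has divergence $\log s$, so (A1) gives $m(s)^2\le2\log s$.

(ii) Write $z=z_s$ and $m=m(s)$. Then $ds/dz=ms$ and $dm/dz=m(m-z)$. The truncated normal law has variance $1-m(m-z)$, so $0<dm/dz<1$. With $\psi(s)=m(s)^2$,
$$\psi'(s)=\frac{2m(m-z)}s=2\phi(z)(m-z),\qquad s\psi'(s)-\psi(s)=m(m-2z).$$
The function $m-2z$ decreases strictly from $\infty$ to $-\infty$. Hence $\psi(s)/s$ has a unique maximum, at $m=2z$. Numerically, $z\approx0.612$.

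(iii) The same display shows that $L_s$ is increasing and that $L_s(0)=m(2z-m)\ge0$, with equality at $s_*$. For $z\ge0$, both $\phi(z)$ and $m-z$ are positive and decreasing. So $\psi$ is concave on $[2,\infty)$, and $L_s\ge\psi$ there. On $[0,s_*]$ we have $L_s(x)\ge\kappa x$, since this holds at both endpoints. As $\kappa x\ge\psi(x)$, it follows that $L_s\ge\psi$ on $[1,\infty)$.

On $[s_*,\infty)$, the functions $m(m-z)$ and $m^2/\log s$ are positive and continuous, with limits 1 and 2. Both are therefore bounded below by some $c>0$. Thus $L_s(x)\ge cx/s\ge2\log x$ for $x\ge Cs^2$, and $\log(Cs^2)\le C_0m^2$. ∎

### A·2. Proof for Lemma 2

If $v=0$, use one group and accept its first draw. Otherwise let $m=m(s)$ and
$$\theta=v/|v|,\qquad q=\lceil|v|^2/(\Delta m^2)\rceil,\qquad\delta=\{|v|/(qm)\}^2 .$$
Then $q\delta\le\Delta$. Use $q$ groups of size $\delta$, accepting when $\theta^\top\xi^*>z_s$. Put any remaining units in one group and accept its first draw.

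Let $g_i$ be the standardized increment of $B$ over the interval of group $i$. Let $\Psi$ be the increasing map that sends the standard normal law to that law conditioned on $(z_s,\infty)$. The first $q$ accepted draws can be represented as
$$\xi_i=g_i+\{\Psi(\theta^\top g_i)-\theta^\top g_i\}\theta,$$
and the remaining one as $g_{q+1}$. The terms in braces are independent, with mean $m$. Their variance is at most 4, because the truncated normal law has variance below one. Since $q\delta^{1/2}m=|v|$ and $q\delta\le\Delta$, the result follows. ∎

### A·3. Proof for Lemma 3

Rotate so that $b=(\beta,0,\ldots,0)$ with $\beta=|b|$. We first write a $\mathcal N(b,I_p)$ vector as $U+V$.

Let $W\sim\mathcal N(\beta,1)$ and $\iota=\lfloor W\rfloor$. Let $U_1$ be $\iota/2$ plus an independent uniform variable on $(0,1)$, and let $V_1=W-U_1$. Take all other coordinates of $U$ and $V$ to be independent $\mathcal N(0,1/2)$ variables. Put
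$$\pi_i=\operatorname{pr}(\iota=i),\qquad q_i=\sup_{i\le x\le i+1}\phi(x-\beta)\ge\pi_i,\qquad c_i=2\exp\{(|i|/2+1)^2\}.$$
On $\{\iota=i\}$, both $|U_1|$ and $|V_1|$ are at most $|i|/2+1$. On that range the $\mathcal N(0,1/2)$ density is at least $1/c_i$. So, relative to $\mathcal N(0,I_p/2)$, the density of $U$ given $\iota$ is at most $c_\iota$, and the density of $V$ given $(\iota,U)$ is at most $c_\iota q_\iota/\pi_\iota$.

Now condition on $\mathcal E=\{U+V\in A'\}$. The two bounds become
$$s_1=\frac{c_\iota}{\operatorname{pr}(\mathcal E\mid\iota)},\qquad s_2=\frac{c_\iota q_\iota}{\pi_\iota\operatorname{pr}(\mathcal E\mid\iota,U)} .$$
The design generates $\iota$ externally from its law given $\mathcal E$. It then obtains $\xi_1=2^{1/2}U$ and $\xi_2=2^{1/2}V$ from their successive conditional laws given $\mathcal E$, using $s_1$ and $s_2$ expected draws. Thus $Z=U+V$ has the required law, and
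$$S=\frac{E\{(s_1+s_2)1_{\mathcal E}\}}{\operatorname{pr}(\mathcal E)}\le4\sum_ic_iq_i .$$
Finally, $q_i\le\exp\{-(i-\beta)^2/2+|i-\beta|\}$, so
$$c_iq_i\le C\exp\{-(i-2\beta)^2/4+2|i-2\beta|+\beta^2/2+3\beta\}.$$
The sum over $i$ is at most $C\exp(\beta^2)$. ∎

### A·4. Proof for Proposition 1

*Step 1: a chain rule.* Suppose that adapted vectors $\xi_k'$ have conditional divergence $H_k$ from $\gamma$ given the past, and let $Z'_k=\sum_{j\le k}\delta_j^{1/2}\xi'_j$. We claim that
$$H(Z'_K)\le E\sum_{k\le K}H_k .\tag{A2}$$
For bounded $F$, put $V(z,t)=\log E\exp F\{z+(1-t)^{1/2}G\}$. By (F1), the conditional mean of $V(Z_k',t_k)$ is at most $V(Z'_{k-1},t_{k-1})+H_k$. Summing and using bounded convergence gives
$$EF(Z'_K)\le\log E\exp F(G)+E\sum_{k\le K} H_k,$$
and (F1) yields (A2). With $\xi_k'=\xi_k$ we have $H_k\le\log s_k\le s_k/\mathrm e$, which proves the first assertion.

*Step 2: replacing draws by shifted normal vectors.* Write $m=m(s)$ and $\rho_k=\varepsilon+1-t_k$. Call group $k$ *regular* if $\log s_k\le C_0m^2$ and $\delta_k\le\rho_k$. This event is determined by $\mathcal F_{k-1}$.

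For a regular group, use (F2) conditionally to couple $\xi_k$ with $g_k\sim\gamma$. Add $g_k$ to the history, where the design ignores it. Put
$$b_k=E(\xi_k\mid\mathcal F_{k-1}),\qquad \zeta_k=\xi_k-g_k-b_k .$$
For all other groups put $\zeta_k=0$. The $\zeta_k$ are martingale differences, with $E(|\zeta_k|^2\mid\mathcal F_{k-1})\le2C_0m^2$.

Let $\tilde H_k$ be the conditional divergence of $\xi_k-\zeta_k$. We bound it in three cases, using Lemma 1.

- If the group is regular, then $2\tilde H_k=|b_k|^2\le m(s_k)^2\le L_s(s_k)$.
- If $\log s_k>C_0m^2$, then $2\tilde H_k\le2\log s_k\le L_s(s_k)$.
- Otherwise $2\tilde H_k\le2C_0m^2$ and $\rho_{k-1}>2\rho_k$. There are at most $\log_2(2/\varepsilon)$ such groups.

Therefore
$$E\sum_k2\tilde H_k\le E\sum_kL_s(s_k)+Cm^2\log(2/\varepsilon).\tag{A3}$$

*Step 3: spreading the removed terms over later groups.* Define
$$y_k=\sum_{j\le k}\delta_j^{1/2}\zeta_j/\rho_j,\qquad\xi_k'=\xi_k-\zeta_k+\delta_k^{1/2}y_{k-1},\qquad Z'=\sum_{k\le K}\delta_k^{1/2}\xi_k' .$$
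Interchanging the order of summation gives
$$Z-Z'=\sum_j\delta_j^{1/2}\zeta_j\{1-(1-t_j)/\rho_j\}=\varepsilon y_K .$$
Regular groups satisfy
$$\delta_k/\rho_k^2\le2(\rho_k^{-1}-\rho_{k-1}^{-1}),\qquad \delta_k/\rho_k\le2\log(\rho_{k-1}/\rho_k).$$
The first inequality gives $E|y_K|^2\le Cm^2/\varepsilon$, and hence $E|Z-Z'|^2\le Cm^2\varepsilon$.

The increment of the nonnegative process $\rho_k|y_k|^2$ has conditional mean
$$-\delta_k|y_{k-1}|^2+\delta_kE(|\zeta_k|^2\mid\mathcal F_{k-1})/\rho_k .$$
The second inequality therefore gives
$$E\sum_k\delta_k|y_{k-1}|^2\le Cm^2\log(2/\varepsilon).\tag{A4}$$
By (A1), (A2) and Minkowski's inequality, $\{2H(Z')\}^{1/2}$ is at most the sum of the square roots of the left-hand sides of (A3) and (A4). ∎

### A·5. Proof for Theorem 1

Write $m=m(s)$, and note that $m>1$.

**Part (i).** The design tracks the process $Y$ of (F3) and then finishes with Lemma 3.

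*Step 1: the stages.* Let
$$\eta=\min\{1/2,\;m(\ell/D)^{1/2}\},\qquad T_j=1-(1-\eta)^j,\qquad\Delta_j=T_{j+1}-T_j\quad(j\ge0).$$
Then $\Delta_j\le2\eta(1-T_{j+1})\le 1-T_{j+1}$ and $\Delta_{j+1}\le\Delta_j\le2\Delta_{j+1}$.

Let $\mathcal G_j$ be the history of $Y$ up to $T_j$. Put $u_j=u(T_j)$, $a_j=E|u_j|^2$ and $h_j=h(T_j,Y_{T_j})$. Since $u$ is a martingale, $E|u(t)|^2$ is nondecreasing, and so $\sum\Delta_ja_j\le2D$. Also,
$$\sum_j\Delta_j(a_{j+1}-a_j)\le2\eta\sum_j(1-T_{j+1})(a_{j+1}-a_j)=2\eta\sum_j\Delta_j(a_j-a_0)\le4\eta D.\tag{A5}$$

Let $Z(T_j)$ be the cumulative imbalance after a fraction $T_j$ of the units, and let $d_j=Y_{T_j}-Z(T_j)$. Thus $d_0=0$. In stage $j$, apply Lemma 2 to the next fraction $\Delta_j$, with the increments of the Brownian motion $B$ in (F3) and with
$$v_j=\Delta_ju_j+d_j .$$
Let $e_j$ be the resulting error. Then
$$d_{j+1}=f_j-e_j,\qquad f_j=\int_{T_j}^{T_{j+1}}\{u(t)-u_j\}\,dt .$$
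Both $e_j$ and $f_j$ are $\mathcal G_{j+1}$-measurable and have mean zero given $\mathcal G_j$. Moreover,
$$E(|e_j|^2\mid\mathcal G_j)\le4\Delta_j,\qquad E|f_j|^2\le\Delta_j^2(a_{j+1}-a_j).\tag{A6}$$

This is a design in the sense of Section 2. Given the path of $Y$ up to the start of a group, the accepted draw has the law specified in Lemma 2, and the experimenter obtains it by rerandomization. The experimenter then extends $Y$ over the group's interval, using external random numbers to sample from its conditional law given the past and the accepted draw. This reproduces the joint law above.

The recursion defines these variables for every $j$. The design follows it only until the stopping time
$$J=\min\{j:\ h_j\ge1/2,\ \ |d_j|\le(3+m/2)(1-T_j)^{1/2}\}.$$

*Step 2: the number of stages.* Put $x_j=\{(1-T_j)\exp(2\ell)\}^{1/3}$. We claim that $\operatorname{pr}(h_j<1/2)\le3x_j$, and may assume that $x_j\le1/2$. By (F3) and the definition of $\ell$,
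$$E|Y_1-Y_{T_j}|^2\le(2p+4D)(1-T_j)\le r^2x_j^3 .$$
Hence $|Y_1-Y_{T_j}|>rx_j$ with probability at most $x_j$. By (2), $\operatorname{dist}(Y_1,\partial A)\le2rx_j$ with probability at most $2x_j$. Outside these two events, the ball of radius $rx_j$ about $Y_{T_j}$ lies in $A$. Markov's inequality then gives $1-h_j\le p(1-T_j)/(rx_j)^2\le1/2$, which proves the claim. Since $1-T_j\le\exp(-\eta j)$,
$$\sum_j\operatorname{pr}(h_j<1/2)\le\sum_j\min(1,3x_j)\le C\ell/\eta .$$

If $j<J$, then either $h_j<1/2$, or $j\ge1$ and one of the events
$$|f_{j-1}|>(m/2)(1-T_j)^{1/2},\qquad|e_{j-1}|>3(1-T_j)^{1/2}$$
occurs. By (A5) and (A6), the probabilities of the first event sum to at most $16\eta D/m^2$. The second event has probability at most $4/9$ given $\mathcal G_{j-1}$, and $\{j-1<J\}\in\mathcal G_{j-1}$. So, for every integer $n$,
$$E\min(J,n)\le C\ell/\eta+16\eta D/m^2+\tfrac49E\min(J,n).$$
It follows that
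$$E(J)\le C(\ell/\eta+\eta D/m^2).\tag{A7}$$

*Step 3: the number of groups.* We have
$$|v_j|^2/\Delta_j=\Delta_j|u_j|^2+2u_j^\top d_j+|d_j|^2/\Delta_j .$$
For $j\ge1$, the event $\{j\le J\}$ belongs to $\mathcal G_{j-1}$, so $E\{u_{j-1}^\top d_j1(j\le J)\}=0$. Also,
$$2(u_j-u_{j-1})^\top d_j\le\Delta_j|u_j-u_{j-1}|^2+\frac{|d_j|^2}{\Delta_j},\qquad\frac{|d_j|^2}{\Delta_j}\le\frac{4(|f_{j-1}|^2+|e_{j-1}|^2)}{\Delta_{j-1}} .$$
Summing and using (A5) and (A6),
$$E\sum_{j\le J}|v_j|^2/\Delta_j\le2D+C\{\eta D+E(J)\}.$$
By Lemma 2, (A7) and the choice of $\eta$, the expected number of groups in stages $0,\ldots,J-1$ is at most
$$\frac{2D}{m^2}+C\Big(\frac\ell\eta+\frac{\eta D}{m^2}\Big)\le\frac{2D}{m^2}+C\Big\{\frac{(\ell D)^{1/2}}m+\ell\Big\}.\tag{A8}$$
Each of these groups has $s_k\le s$.

*Step 4: the exact finish.* Let $\varepsilon=1-T_J$. Given $\mathcal G_J$, the vector $Y_1$ has the law $\mathcal N(Y_{T_J},\varepsilon I_p)$ conditioned on $A$. Hence $\varepsilon^{-1/2}\{Y_1-Z(T_J)\}$ has the law $\mathcal N(b,I_p)$ conditioned on a set of probability $h_J\ge1/2$. Here $b=\varepsilon^{-1/2}d_J$, and
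$$|b|^2\le18+m^2/2\le18+\log s .$$
Apply Lemma 3 to the remaining fraction $\varepsilon$ of the units. With two more groups and at most $Cs$ expected draws, $Z$ has the same conditional law as $Y_1$. Thus $Z\sim\gamma(\cdot\mid A)$. Together with (A8), this proves (i).

**Part (ii).** The function $L_s$ is affine with nonnegative coefficients, so
$$E\sum_k L_s(s_k)\le K_0L_s(s)=K_0m^2 .$$
When $s=s_*$ its intercept vanishes, and no bound on $E(K)$ is needed. Proposition 1 with $\varepsilon=r^2/(1+D)$ gives $Z'$ such that
$$\{2H(Z')\}^{1/2}\le m(K_0^{1/2}+C\ell^{1/2}),\qquad\operatorname{pr}(|Z-Z'|>r)\le Cm^2/(1+D).$$
Let $A_r=\{z:\operatorname{dist}(z,A)\le r\}$. By (2), $\gamma(A_r)\le2\exp(-D)$. Applying (F1) with $F=D1_{A_r}$ gives
$$D\operatorname{pr}(Z'\in A_r)\le H(Z')+\log3 .$$
Since $Z\in A$, it follows that $D\le H(Z')+Cm^2$. This proves (ii).

Finally, (3) follows from (i) and (ii) with $s=s_*$ and $K_0=S/s_*$. ∎

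### A·6. Proof for Corollary 1

Let $A$ be convex and contain the ball of radius $\rho$ about the origin. Its Minkowski functional is $1/\rho$-Lipschitz, so it lies in $[1-q,1+q]$ at all points within distance $q\rho$ of $\partial A$. For $0<q<1$, a change of variables gives
$$\gamma\{(1+q)A\}\le(1+q)^p\gamma(A),\qquad\gamma\{(1-q)A\}\ge(1-q)^p\gamma(A).$$
Since $(1+q)^p-(1-q)^p\le3pq$ when $pq\le1$, condition (2) holds with $r=\min\{1,\rho/(3p)\}$.

In (i), $\rho=a^{1/2}$ and $\gamma(A)\le\operatorname{pr}(|G_1|\le\rho)^p\le\rho^p$. Thus $\log(1/\rho)\le D/p$, and
$$\ell\le C+2\log p+\log(1+D)+D/p .$$
The upper bound and the first asymptotic equivalence now follow from (3). For $a=\nu p$, Cramér's theorem gives $D\sim p(\nu-1-\log\nu)/2$. The lower bound follows from Proposition 1, because $\operatorname{pr}(Z\in A)=1$ implies $H(Z)\ge D$.

In (ii), $A$ is a cube of fixed side length, so $\ell=O(\log p)$ and (3) applies. ∎

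### A·7. Proof for Theorem 2

Here constants may depend on $B_0$, $\nu$ and $s$. The history $\mathcal F_{k-1}$ excludes the covariates of group $k$.

*Step 1: estimates for one group.* For a group of $2n$ units with signs $w_i=\pm1$, we have $\xi^*=(2n)^{-1/2}\sum w_ix_i$. Let $E_0$ denote expectation over the group's covariates and a single draw, and put $\bar s_k=E(s_k\mid\mathcal F_{k-1})$.

Given the covariates, the accepted assignment has density at most $s_k$ relative to a single draw. Hölder's and Jensen's inequalities therefore give, for any function $F$ of the covariates and the assignment,
$$E(|F|\mid\mathcal F_{k-1})\le(\bar s_k\,E_0|F|^q)^{1/q}\qquad(q=2,4).\tag{A9}$$

Write $|\xi^*|^2=(2n)^{-1}\sum|x_i|^2+Q$, where
$$Q=n^{-1}\sum_jw_jx_j^\top\sum_{i<j}w_ix_i .$$
By (4), $E_0|\sum_{i<j}w_ix_i|^4\le C(pn)^2$, and likewise $E_0|\xi^*|^4\le Cp^2$. Under $E_0$ and given the signs, $Q$ is a sum of martingale differences. So (4) and Burkholder's inequality give $E_0Q^4\le Cp^2$. The first term of $|\xi^*|^2$ does not depend on the assignment and has mean $p$. By (A9),
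$$\big|E(|\xi_k|^2\mid\mathcal F_{k-1})-p\big|\le Cp^{1/2}\bar s_k^{1/4}.\tag{A10}$$

For a unit vector $\theta$, let $\mathcal W$ be the quadratic Wasserstein distance between $\mathcal N(0,1)$ and the law of $\theta^\top\xi^*$ given the covariates. Let $\omega_n^2$ be the supremum of $E(\mathcal W^2)$ over all laws of $\theta^\top x$ with mean zero, variance one and fourth moment at most $B_0$.

We claim that $\omega_n\to0$. Along any sequence of such laws, the sample variance tends to one and $\max_i(\theta^\top x_i)^2/n$ tends to zero, both in probability. These conditions imply that the randomization distribution converges to $\mathcal N(0,1)$ (Hájek, 1960). Its second moment is the sample variance, so $\mathcal W\to0$ in probability. Finally, $\mathcal W^2$ is bounded in $L^2$, which proves the claim.

Use the quantile coupling of $\theta^\top\xi^*$ with a standard normal variable. Lemma 1(i) and the Cauchy–Schwarz inequality show that, given the history and the group's covariates:

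(a) every acceptance rule gives $\theta^\top\xi_k$ a mean of absolute value at most $m(s_k)+s_k^{1/2}\mathcal W$;

(b) accepting the lowest fraction $1/s$ of values of $\theta^\top\xi^*$ gives it a mean of at most $-m(s)+s^{1/2}\mathcal W$.

From now on $\theta$ is the direction of $Z_{k-1}$, chosen arbitrarily if $Z_{k-1}=0$. Put $\mu_k=E(\theta^\top\xi_k\mid\mathcal F_{k-1})$.

*Step 2: the lower bound.* By passing to a subsequence, we may assume that $K\le S=O(p)$. Since $E_0(\theta^\top\xi^*)^2=1$, (A9) gives $\mu_k^2\le\bar s_k$. Together with (A10), this gives
$$E|Z_k|^2\le(1+\delta_k)E|Z_{k-1}|^2+E(s_k)+C\delta_kp .$$
Hence $\max_kE|Z_k|^2=O(p)$.

Let $\lambda=\nu/(1-\nu)$ and $c_k=1/(\lambda+1-t_k)$. Then
$$c_k|Z_k|^2-c_{k-1}|Z_{k-1}|^2=c_kc_{k-1}\delta_k|Z_{k-1}|^2+2c_k\delta_k^{1/2}Z_{k-1}^\top\xi_k+c_k\delta_k|\xi_k|^2.\tag{A11}$$
We sum over $k$ and take expectations. Since $\sum c_k\delta_k\ge\log(1/\nu)$, (A10) shows that the last term contributes at least $p\log(1/\nu)-o(p)$.

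Fix $n_0$ such that $\omega=\sup_{n\ge n_0}\omega_n\le1$. For groups with $n_k<n_0$, discard the first term on the right of (A11). By the Cauchy–Schwarz inequality, their second terms contribute $O\{S(n_0p/N)^{1/2}\}=o(p)$ in total.

For the other groups, completing the square shows that the first two terms have conditional mean at least
$$-(c_k/c_{k-1})\mu_k^2\ge-(1+\delta_k/\lambda)\mu_k^2 .$$
By (a) and $m(x)^2\le x$, we have $E(\mu_k^2)\le E\{m(s_k)^2\}+3\omega E(s_k)$. Also $\sum\delta_kE\{m(s_k)^2\}\le2\log S=o(p)$. Letting $N\to\infty$ and then $n_0\to\infty$, we obtain
$$\lambda^{-1}E(M_K)\ge p\log(1/\nu)-E\sum_km(s_k)^2-o(p).\tag{A12}$$

If $\limsup E(M_K)/p\le\nu$, this gives $E\sum m(s_k)^2\ge pI(1)-o(p)$. By Lemma 1, the left-hand side is at most $\kappa S$, and is at most $Km(s)^2$ when $S\le sK$. This proves (ii).

*Step 3: the upper bound.* Write $m=m(s)$. The function $I$ is strictly increasing and has a bounded derivative, and $p/N\to0$. So the schedule in (i) satisfies
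$$\min_kn_k\to\infty,\qquad\max_k\delta_k\to0,\qquad I(t_k)-I(t_{k-1})\le\{1+o(1)\}m^2/p .$$
All $o(1)$ terms in this step are nonrandom and uniform in $k$.

Let $R_k=|Z_k|^2/p$. Among rules with acceptance probability $1/s$, the Mahalanobis rule minimizes the conditional mean of $R_k$. Comparing it with the rule in (b) and using (A10),
$$E(R_k-R_{k-1}\mid\mathcal F_{k-1})\le\{1+o(1)\}\delta_k-\{2-o(1)\}m(\delta_kR_{k-1}/p)^{1/2}.\tag{A13}$$
In particular, $E(R_k)\le2$ for large $N$. The accepted assignment has density at most $s$, so
$$\sum_kE(R_k-R_{k-1})^2\le C\sum_k(\delta_k/p+\delta_k^2)\to0.\tag{A14}$$

The function $g(t)=t\{1-(1-\nu)t\}$ satisfies $g'=1-2(gI')^{1/2}$, $|g'|\le1$ and $g(1)=\nu$. By the Cauchy–Schwarz inequality,
$$g(t_k)-g(t_{k-1})\ge\delta_k-\{2+o(1)\}m\big[\delta_k\{g(t_{k-1})+\delta_k\}/p\big]^{1/2}.$$
Fix $\varepsilon>0$. Comparison with (A13) shows that, for large $N$, the increment of $R_k-g(t_k)$ has conditional mean at most $o(1)\delta_k$ whenever $R_{k-1}>g(t_{k-1})+\varepsilon$.

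Let $\Lambda_k$ be the martingale part of $R_k$. Starting from the last $k\ge0$ with $R_k\le g(t_k)+\varepsilon$, we obtain
$$R_K\le\nu+\varepsilon+\max_k|R_k-R_{k-1}|+2\max_k|\Lambda_k|+o(1).$$
Both maxima tend to zero in $L^2$, by (A14) and Doob's inequality. Hence $\limsup E(M_K)/p\le\nu$. Since $Km^2\sim pI(1)$, (A12) gives $\liminf E(M_K)/p\ge\nu$. This proves (i). ∎
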